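# Learning Structural Concepts without Queries or Matching

Claude

*Autonomous unpublished manuscript*

**Keywords:** concept learning, PAC learning, structural domains, conjunctive concepts, multiple-instance learning, DNF.

**Abstract.** Haussler (1989) showed that existential conjunctive concepts are hard to learn from random examples, with hypotheses of the same form, even on two-object scenes. He asked whether some useful class of distributions allows them to be learned without queries. We give such a class, and on it we also remove the bound on the number of objects. A positive scene consists of the parts that the concept calls for and a Poisson number of irrelevant objects, none of them marked. We assume that the attribute vectors of the objects are pairwise independent and independent of the relations, with a distribution that depends only on the kind of object. We also assume that each object has probability at least $\gamma$ of fitting the description of no other kind of part. The distributions are otherwise arbitrary. Our algorithm finds an accurate existential conjunctive hypothesis from positive examples, in time polynomial in the numbers of attributes, relations, variables and objects, and in $1/\gamma$, $1/\epsilon$ and $1/\delta$. If either independence or the condition on $\gamma$ is dropped, the problem is NP-hard. The same method learns DNF in polynomial time under every distribution, with a circuit as hypothesis, provided that positive examples come in pairs drawn independently from a common, undisclosed term.

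## 1. Introduction

A structural concept, such as an arch, says that a scene contains distinct objects with certain attributes, standing in certain relations. The examples do not say which object plays which role. A learner that generalizes from examples by comparing them must therefore match their objects, and the number of matchings is exponential.

Haussler (1989) formalized these concepts as *existential conjunctive concepts* and studied them in the PAC framework of Valiant (1984). He proved that ambiguity between just two objects makes it NP-hard to find a consistent hypothesis. His learning algorithm uses subset queries, and its time grows as $k!$ on scenes with $k$ objects. The paper ends by asking whether queries can be avoided for useful classes of distributions.

For concepts with one variable and no relations, this question became multiple-instance learning (Dietterich, et al., 1997). Long and Tan (1998) solved that case for product distributions. Auer, Long and Srinivasan (1998) and Blum and Kalai (1998) solved it for objects drawn independently from an arbitrary distribution. Positive results for many variables have used restrictions that make the matching unique (Džeroski, et al., 1992), or membership queries (ten Cate, et al., 2024). We know of no earlier polynomial algorithm for ambiguous scenes that uses no queries and allows both the number of variables and the number of attributes to grow, with arbitrary distributions on individual objects.

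We give such an algorithm for *scenes with independent parts* (Section 2). These distributions are a nonparametric version of the constellation model of computer vision (Weber, et al., 2000; Fergus, et al., 2003). The relations in a scene may have any joint distribution, and each kind of object may have any distribution of attributes. The attributes of different objects are independent, and the scene includes Poisson clutter. We also require that each kind of object be unmistakable with probability at least $\gamma$. Under these assumptions, existential conjunctive concepts are learnable from positive examples in time polynomial in all parameters, including the numbers of variables and objects (Theorem 3, Section 5.1). The algorithm never matches a hypothesis against a scene, a task that is NP-complete for the concepts it learns. Neither independence nor the condition on $\gamma$ can simply be dropped (Proposition 1, Section 3).

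The main step is to tell the kinds of objects apart without ever being shown the kind of any object (Theorems 1 and 2, Section 4). Averages over pairs of objects in a scene turn out to suffice for least-squares regression on the hidden kind, up to an unknown rotation of the predicted vector. We keep adding features, most of them products of the current prediction with a threshold on one attribute, until none improves the fit. At that point the prediction for each kind nearly vanishes on objects that violate the description of that kind. Lengths and angles, which the rotation does not affect, then identify the kinds.

This step has two further consequences. Suppose a scene is a Poisson number of objects drawn independently from any distribution, and the target demands given numbers of objects in each of several disjoint boxes. This is a form of the threshold-based multiple-instance learning of Weidmann, et al. (2003). We learn it in time polynomial in the dimension and the number of boxes (Theorem 4, Section 5.2). We also learn DNF in polynomial time under any distribution, when positive examples arrive in pairs drawn independently from the same undisclosed term (Theorem 5, Section 5.3). From single examples this is impossible if random satisfiability is suitably hard to refute (Daniely and Shalev-Shwartz, 2016).

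Several ideas come from earlier work. Conditionally independent pairs are the basis of co-training (Blum and Mitchell, 1998). Our condition on $\gamma$ is analogous to the anchor-word assumption, under which Arora, Ge and Moitra (2012) recover topic models from pair statistics. Their time is polynomial in the size of the vocabulary, which here is exponential or infinite. Ritchie, et al. (2020) estimate nonparametric mixtures consistently from pairs, using kernel density estimates and nonconvex optimization. Tosh, et al. (2021) extract topic information from a contrastive predictor by comparisons with random landmarks, given that an accurate predictor has been trained. Adding features built from the current prediction is the method of multicalibration (Hébert-Johnson, et al., 2018), and our vanishing argument is a normalized form of a second-moment inequality of Gopalan, et al. (2022). Those algorithms need labels for the quantity being predicted. What is new here is that the process can be run in polynomial time without such labels, and that it recovers the boxes.

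## 2. Concepts, scenes, and distributions

### 2.1. Attributes, relations, and kinds

There are $n\ge1$ attributes and $l\ge0$ binary relations, each linear or tree-structured. A *scene* is a finite set of objects, with a value of each attribute for each object and a value of each relation for each ordered pair of distinct objects. An *atomic formula* confines a linear value to a closed interval, or a tree-structured value to the leaves below a node. We order the leaves of each tree from left to right, so that every atomic formula specifies an interval. The whole range is allowed as an interval. Values can be compared at unit cost.

Let $X$ be the set of attribute vectors. A *box* is a subset of $X$ that is a product of intervals. An *existential conjunctive concept* has the form

$$\phi=\exists^* x_1,\ldots,x_r:\ \text{a conjunction of atomic formulae},$$

where $\exists^*$ requires the variables to denote distinct objects.

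We group the variables into *kinds* $1,\ldots,q$. The conditions on a variable must depend only on its kind, and the conditions on an ordered pair only on its two kinds. Every variable may be a kind by itself, so this is no restriction on $\phi$. Larger kinds accommodate interchangeable parts, such as the two posts of an arch. Kind $j$ has $t_j$ variables, and their unary conditions define a box $C_j$.

A *test* is a function $g:X\to[-1,1]$, given by a program. For a distribution $D$ we write $D(g)$ for the mean of $g$. Sets are identified with their indicator functions, and $|\cdot|$ denotes Euclidean length.

### 2.2. Scenes with independent parts

**Definition.** A distribution $P$ on positive examples of $\phi$ has *independent parts* if it is generated as follows, for some $\lambda\ge0$ and some distributions $D_0,\ldots,D_q$ on $X$ with $D_j(C_j)=1$ for $j\ge1$.

1. There is one object, called a *part*, for each variable. There is also a Poisson number, with mean $\lambda$, of *clutter* objects, said to be of kind 0.
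2. The relations among all these objects are drawn from any joint distribution under which the parts satisfy the binary conditions of $\phi$. The outcome of steps 1 and 2 is the *layout*.
3. Given the layout, the attribute vector of each object of kind $j$ has distribution $D_j$, and the vectors of any two objects are independent.
4. The objects are presented in arbitrary order, with their kinds concealed.

The kinds are *$\gamma$-distinguishable* if

$$D_j\Big(X\setminus\bigcup_{i\ge1,\ i\ne j}C_i\Big)\ge\gamma\qquad\text{for }0\le j\le q.$$

The case $j=0$ is waived when $\lambda=0$.

The learner is given $\gamma$ and an integer $k\ge r+\lambda$. It is not given $r$, $q$, the $t_j$ or the $D_j$. The attributes of a single object may be correlated in any way. The boxes may overlap, and clutter may fall in them. Thus a typical scene may offer many candidates for every variable, even to someone who knows $\phi$.

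### 2.3. A statistic that needs no matching

Let $x_a$ denote the attribute vector of object $a$ in a random scene. For tests $g,g'$ define

$$K(g,g')=\mathbf E\Big[\sum_a g(x_a)\Big]\,\mathbf E\Big[\sum_a g'(x_a)\Big]-\mathbf E\Big[\sum_{a\ne b}g(x_a)g'(x_b)\Big].$$

**Lemma 1.** Suppose the numbers $N_0,\ldots,N_q$ of objects of each kind are independent and have finite variance. Suppose that, given these numbers, the attribute vectors are pairwise independent, with distribution $D_j$ for kind $j$. Then

$$K(g,g')=\sum_j w_j\,D_j(g)D_j(g'),\qquad\text{where } w_j=\mathbf EN_j-\operatorname{Var}N_j. \tag{1}$$

*Proof.* Condition on the numbers and expand. For $i\ne j$, the coefficient of $D_i(g)D_j(g')$ is $\mathbf EN_i\,\mathbf EN_j-\mathbf E[N_iN_j]=0$. For $i=j$ it is $(\mathbf EN_j)^2-\mathbf E[N_j(N_j-1)]=w_j$. □

For scenes with independent parts, $w_0=0$ and $w_j=t_j$ for $j\ge1$.

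Every expectation used by our algorithms is estimated by averaging over fresh examples. The number of objects in a scene has fourth moment $O(k^4)$, so Chebyshev's inequality gives polynomial sample sizes. Each algorithm makes polynomially many estimates, and we divide the failure probability $\delta$ among these and its other random steps without further comment. We also use the following fact.

**Net bound** (Blumer, et al., 1989). For any distribution on the values of an attribute or relation, a sample of size $O(\eta^{-1}\log(1/(\eta\delta)))$ meets every interval of probability greater than $\eta$, with probability at least $1-\delta$.

## 3. Difficulty of learning without the assumptions

The next result is a variant of Theorem 1 of Haussler (1989), and uses examples of the same form.

**Proposition 1.** Unless RP = NP, existential conjunctive concepts cannot be PAC learned in polynomial time with existential conjunctive hypotheses, from positive and negative two-object scenes, in either of the following cases.

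(i) The positive examples satisfy the definition in Section 2.2, with $\gamma=1$ and no clutter, except that the two attribute vectors may be dependent.

(ii) The positive examples have independent parts and no clutter, but the kinds need not be distinguishable.

*Proof.* It is NP-complete to decide whether a set of clauses has an assignment that gives every clause both a true and a false literal (Schaefer, 1978). Take an instance with at least two variables, and create a Boolean attribute for each literal. For a set $S$ of literals, let $o_S$ be the vector that is 0 exactly on $S$. Each variable $v$ gives a positive example $(o_{\{v\}},o_{\{\bar v\}})$. Each clause $S$ gives a negative example $(o_S,o_\emptyset)$.

Given a solution, require one object to be 1 on all true literals and the other to be 1 on all false literals. This concept is consistent with the sample. Moreover, each object of a positive example lies in exactly one of the two boxes, so $\gamma=1$.

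Conversely, a consistent concept has at most two variables, and we may pad it to exactly two. It cannot require any attribute to be 0, because every attribute is 1 on both objects of some positive example. So it is given by two sets $L_1,L_2$ of attributes required to be 1. By the positive example for $v$, either $v\notin L_1$ and $\bar v\notin L_2$, or $v\notin L_2$ and $\bar v\notin L_1$. Make $v$ false in the first case and true otherwise. Then $L_1$ contains only true literals and $L_2$ only false ones. By the negative examples, every clause meets both sets.

Running a learner on the uniform distribution over the sample, with $\epsilon$ below the weight of one example, would therefore decide the instance in randomized polynomial time (Pitt and Valiant, 1988). This proves (i). For (ii), give all objects identical attributes and put the two vectors of each example on its two directed edges. The argument is unchanged. □

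Two obstacles remain when both assumptions hold. First, we cannot afford to try hypotheses on examples. Suppose each kind has its own color and $\phi$ requires all parts to be adjacent. Deciding whether a scene satisfies $\phi$ is then the NP-complete problem of finding a clique with one vertex of each color.

Second, moment methods usually work with tests $g_1,\ldots,g_T$ fixed in advance, and need the matrix $(D_j(g_i))$ to have well-conditioned columns. No short list achieves this. Let $X=\{0,1\}^n$, and let the $D_j$ be uniform on the $k=2^d$ subcubes obtained by fixing an unknown set $S$ of $d$ attributes. Applying the matrix to the vector of parities of these subcubes shows that its least singular value $\sigma$ satisfies $\sigma^2\le k\sum_i\hat g_i(S)^2$, where $\hat g_i(S)$ is a Fourier coefficient. By Parseval's identity, a list that achieves $\sigma$ for every $S$ has $T\ge\sigma^2\binom nd/k$. We therefore construct the tests from the data.

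## 4. Separating a mixture of boxes

### 4.1. Box mixtures

**Definition.** A *box mixture of size $k$* consists of a distribution $\mu$ on $X$ and, for $j=1,\ldots,q$ with $q\le k$, a box $C_j$, a weight $w_j>0$ and a distribution $D_j$. We require $D_j(C_j)=1$, and $w_jD_j\le k\mu$ as measures. Its *pair statistic* is $K(g,g')=\sum_jw_jD_j(g)D_j(g')$.

The algorithms in this section know $k$, draw points from $\mu$, and use estimates of $K$ on tests of their choice. We call an algorithm *polynomial* if its running time and the inverse of the accuracy it requires are both polynomial. Expectations in this section are over $\mu$.

Define the hidden vector function $\rho:X\to[0,\infty)^k$ by

$$\rho_j=\frac{\sqrt{w_j}}{k}\,\frac{dD_j}{d\mu}.$$

For $j>q$ put $\rho_j=0$ and $C_j=\emptyset$. We take $\rho_j$ to vanish outside $C_j$. Since $w_j\,dD_j/d\mu\le k$, we have $\mathbf E\rho_j^2\le1/k$, and so $\mathbf E|\rho|^2\le1$. For a test $g$, put $m(g)=\mathbf E[g\rho]$. Then

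$$m_j(g)=\frac{\sqrt{w_j}}{k}D_j(g),\qquad |m(g)|\le1,\qquad\langle m(g),m(g')\rangle=\frac{K(g,g')}{k^2}. \tag{2}$$

Thus we can estimate inner products of the vectors $m(g)$, though not their coordinates. The *private region* of $j$ is $R_j=C_j\setminus\bigcup_{i\ne j}C_i$.

### 4.2. Regression on a hidden target

Let $\mathbf g=(g_1,\ldots,g_T)^\top$ be a list of tests. Put $G=\mathbf E[\mathbf g\mathbf g^\top]$ and $M=\mathbf E[\mathbf g\rho^\top]$. For a $T\times k$ matrix $W$, consider the loss

$$\mathbf E|\rho-W^\top\mathbf g|^2+\|W\|_F^2,$$

where $\|\cdot\|_F$ is the Frobenius norm. The minimum is attained at $W=(G+I)^{-1}M$. Its value is $\mathbf E|\rho|^2-V(\mathbf g)$, where

$$V(\mathbf g)=\operatorname{tr}\big((G+I)^{-1}MM^\top\big).$$

Let $\Phi=W^\top\mathbf g$ be the resulting prediction. We have $0\le V(\mathbf g)\le1$ and $\mathbf E|\rho-\Phi|^2\le1$. For the empty list, $V=0$ and $\Phi=0$.

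**Lemma 2.** (i) For every test $h$,

$$V(\mathbf g,h)-V(\mathbf g)\ge\tfrac12\,\big|\mathbf E[h(\rho-\Phi)]\big|^2.$$

(ii) Given $\tau>0$, we can estimate $V(\mathbf g)$ to within $\tau$. We can also compute a function $F:X\to\mathbb R^k$, linear in $\mathbf g$, such that for some orthogonal matrix $Q$,

$$|F(x)-Q\Phi(x)|\le\tau\quad\text{for all }x.$$

The algorithm succeeds with probability $1-\delta$. It is polynomial in $T$, $k$, $1/\tau$, $1/\delta$ and the time to evaluate $\mathbf g$.

*Proof.* (i) Let $v=\mathbf E[h(\rho-\Phi)]$. Extend $W$ by the row $v^\top/2$. The loss changes by $-|v|^2+(\mathbf Eh^2+1)|v|^2/4\le-|v|^2/2$.

(ii) The entries of $G$ are means under $\mu$, and those of $\Sigma=MM^\top$ are the inner products in (2). Estimate both by symmetric matrices, with error at most $\xi\le1/(2T)$ in each entry. All eigenvalues of $G+I$ are at least 1, so the estimate $\hat G$ gives $(G+I)^{-1}$ to within $O(T\xi)$ in operator norm. This gives $V$ to within $\xi$ times a polynomial in $T$.

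The matrix $\Sigma$ is positive semidefinite of rank at most $k$. By an eigendecomposition, find the matrix $\hat\Sigma$ of this type that is nearest to the estimate in Frobenius norm. Then $\|\hat\Sigma-\Sigma\|_F=O(T\xi)$, allowing for rounding. Write $\hat\Sigma=\hat M\hat M^\top$ with $\hat M$ of size $T\times k$. With $\|\cdot\|_1$ denoting the sum of the singular values,

$$\min_{Q\text{ orthogonal}}\|\hat M-MQ^\top\|_F^2=\operatorname{tr}\hat\Sigma+\operatorname{tr}\Sigma-2\|\hat M^\top M\|_1\le\|\hat\Sigma^{1/2}-\Sigma^{1/2}\|_F^2\le\|\hat\Sigma-\Sigma\|_1.$$

For the first inequality, note that $\hat M^\top M$ and $\hat\Sigma^{1/2}\Sigma^{1/2}$ have the same nonzero singular values, namely the square roots of the nonzero eigenvalues of $\hat\Sigma\Sigma$. Hence $\|\hat M^\top M\|_1\ge\operatorname{tr}(\hat\Sigma^{1/2}\Sigma^{1/2})$. The second is the inequality of Powers and Størmer (1970), which holds for all positive semidefinite matrices. The right side is $O(T^{3/2}\xi)$.

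Put $F=\hat M^\top(\hat G+I)^{-1}\mathbf g$. Since $|\mathbf g(x)|\le\sqrt T$ and $\|M\|_F\le\sqrt T$, the error $|F(x)-Q\Phi(x)|$ is at most $\sqrt\xi$ times a polynomial in $T$. Choose $\xi$ accordingly. □

### 4.3. The separation algorithm

The following theorem makes no assumption about the overlap of the boxes.

**Theorem 1.** Given $0<\theta\le1/10$, an algorithm polynomial in $n$, $k$, $1/\theta$ and $1/\delta$ finds a Boolean test $z$ and a list $L$ of Boolean tests such that, with probability at least $1-\delta$:

(a) $|m(z)|\le2\theta$, and the set of points that lie in no box and have $z=0$ has $\mu$-probability at most $\theta^2$.

(b) For every $j$ with $m_j(R_j)\ge4\theta$, some $h\in L$ satisfies

$$m_j(h)\ge m_j(R_j)-3\theta\qquad\text{and}\qquad\Big(\sum_{i\ne j}m_i(h)^2\Big)^{1/2}\le10\,\theta.$$

*Proof.* Let $\eta=\theta^5/(16nk^2)$. Draw a sample from $\mu$ large enough for the net bound to hold with this $\eta$ for every attribute. A *ray* is a set $\{A\le v\}$ or $\{A\ge v\}$, where $v$ is a value of attribute $A$ in the sample.

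The complement of any box is covered by at most $2n$ rays disjoint from the box, together with a set of probability at most $2n\eta$. To see this, take for each side of the box the largest ray beyond that side, if there is one. What remains beyond that side is an interval containing no sample value. For the empty box, two opposite rays suffice.

Start with the empty list $\mathbf g$ and repeat the following steps.

1. Compute $F$ as in Lemma 2, with $\tau=\eta$.
2. Draw $O(\theta^{-2}\log(k/(\eta\delta)))$ fresh points from $\mu$, called *landmarks*.
3. Form three types of *candidates*:
   - the test $z(x)=\mathbf 1[\,|F(x)|<\theta\,]$;
   - for each ray $H$ and coordinate $c$, the test $\mathbf 1_H(x)\,\theta F_c(x)/(\theta^2+|F(x)|^2)$;
   - for each landmark $y$, the test $h_y(x)=\mathbf 1\big[\langle F(x),F(y)\rangle^2\ge(1-4\theta^2)|F(x)|^2|F(y)|^2\big]$.
4. For each candidate $h$, estimate the gain $V(\mathbf g,h)-V(\mathbf g)$ to within $\eta^2/8$. If some estimate is at least $\eta^2/4$, append that one candidate to $\mathbf g$. Otherwise stop, and return $z$ and the list $L$ of the current tests $h_y$.

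In step 4, the values of candidates of the second type are first rounded toward zero to multiples of $\eta$. This keeps all numbers short.

Each appended test raises $V$ by at least $\eta^2/8$, so at most $8/\eta^2$ tests are appended. Each test is computed from the values of its predecessors with polynomially many operations. Hence the algorithm is polynomial.

Now consider the last round. Put $U=Q^\top F$, so that $U$ is uniformly within $\eta$ of $\Phi$ and has the same lengths and inner products as $F$. We have $\mathbf E|U|\le\mathbf E|\rho|+\mathbf E|\rho-\Phi|+\eta\le3$.

Every gain is below $3\eta^2/8$. By Lemma 2(i), each rounded candidate $h$ has $|\mathbf E[h(\rho-\Phi)]|\le\eta$. Undoing the rounding costs at most $\eta$, and so does replacing $\Phi$ by $U$. Thus

$$|\mathbf E[h(\rho-U)]|\le3\eta\qquad\text{for every candidate }h. \tag{3}$$

We first show that $U_j$ nearly vanishes outside $C_j$. Let $H$ be a ray disjoint from $C_j$. The function $\mathbf 1_H\,\theta U_j/(\theta^2+|U|^2)$ is a linear combination of candidates of the second type. Its coefficients form a column of $Q$, so their absolute values sum to at most $\sqrt k$. Apply coordinate $j$ of (3) to this combination. Since $\rho_j=0$ on $H$, we obtain

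$$\mathbf E\Big[\mathbf 1_H\,\frac{U_j^2}{\theta^2+|U|^2}\Big]\le\frac{3\eta\sqrt k}{\theta}.$$

Define

$$\ell(x)=\sum_{j:\,x\notin C_j}\frac{U_j(x)^2}{\theta^2+|U(x)|^2}.$$

Summing over $j$ and over the cover of the complement of $C_j$ gives

$$\mathbf E\ell\le2nk\Big(\frac{3\eta\sqrt k}{\theta}+\eta\Big)\le\frac{8nk^2\eta}{\theta}=\frac{\theta^4}{2}.$$

Call $x$ *clean* if $\ell(x)\le\theta^2/2$. By Markov's inequality, the other points have probability at most $\theta^2$. If $x$ is clean and $z(x)=0$, then $|U(x)|\ge\theta$, and therefore

$$\sum_{j:\,x\notin C_j}U_j(x)^2\le\theta^2|U(x)|^2. \tag{4}$$

For a point in no box, the left side of (4) is $|U(x)|^2>0$, so (4) fails. Hence such a point cannot both be clean and have $z=0$. Also, (3) gives $|m(z)|\le|\mathbf E[zU]|+3\eta\le2\theta$. This proves (a).

For (b), let $Y_j$ be the set of clean points of $R_j$ with $z=0$. By the Cauchy–Schwarz inequality, $m_j(S)\le\sqrt{\mu(S)}$ for every set $S$. Therefore

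$$m_j(Y_j)\ge m_j(R_j)-m_j(z)-\theta\ge m_j(R_j)-3\theta\ge\theta,$$

and so $\mu(Y_j)\ge\theta^2$. The sets $Y_j$ can be defined in every round, and are fixed before that round's landmarks are drawn. By a union bound over rounds and indices, we may assume that each one of probability at least $\theta^2$ contains a landmark. Let $y\in Y_j$ be a landmark.

By (4), for every $x\in Y_j$ the line through $U(x)$ makes an angle of sine at most $\theta$ with the $j$th axis. So the lines through $U(x)$ and $U(y)$ make an angle of sine at most $2\theta$, which means $h_y(x)=1$. Since $\rho_j\ge0$, it follows that $m_j(h_y)\ge m_j(Y_j)$.

Conversely, suppose $h_y(x)=1$ and $U(x)\ne0$. Then the line through $U(x)$ makes an angle of sine at most $3\theta$ with the $j$th axis. So the component of $\mathbf E[h_yU]$ orthogonal to that axis has length at most $3\theta\,\mathbf E|U|\le9\theta$. By (3), the same component of $m(h_y)$ has length at most $9\theta+3\eta\le10\theta$. □

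### 4.4. Choosing one detector for each kind

The list $L$ may also contain tests that respond to several kinds. Such a test gives itself away by being correlated with two other tests that are nearly uncorrelated with each other.

**Theorem 2.** Suppose $D_j(R_j)\ge\gamma$ for all $j\le q$, and let $0<\alpha,\beta\le1$. An algorithm polynomial in $n$, $k$, $1/\gamma$, $1/\alpha$, $1/\beta$ and $1/\delta$ finds, with probability at least $1-\delta$, one Boolean test $h_j$ for each index $j$ in some set $J\supseteq\{j:m_j(1)\ge\beta\}$, such that

$$m_j(h_j)\ge\gamma\beta/4\qquad\text{and}\qquad m_i(h_j)\le\alpha\quad\text{for }i\ne j.$$

*Proof.* Let $b=\gamma\beta$. By decreasing $\alpha$, we may assume $\alpha\le b^2/(100k)$. Put $\kappa=\gamma\alpha^2/4$, and apply Theorem 1 with $\theta=\kappa^2/200$. Write $\langle h,u\rangle$ for $\langle m(h),m(u)\rangle$. Estimate these products for all $h,u\in L$ to within $\theta$. All the vectors involved have nonnegative coordinates.

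If $m_j(1)\ge\alpha$, then $m_j(R_j)\ge\gamma\,m_j(1)\ge6\theta$. So $L$ contains a test $u_j$ with $m_j(u_j)\ge\gamma\,m_j(1)/2$, whose other coordinates together have length at most $10\theta$.

Discard $h$ if there are $u,u'$ in the original list for which the estimates of $\langle h,u\rangle$ and $\langle h,u'\rangle$ are at least $\kappa$, while that of $\langle u,u'\rangle$ is at most $\kappa^2/8$.

Suppose $m_i(h)\ge\alpha$ and $m_j(h)\ge\alpha$ with $i\ne j$. Then $u_i$ and $u_j$ exist, and each has product at least $\gamma\alpha^2/2=2\kappa$ with $h$. Also $\langle u_i,u_j\rangle\le20\theta$, and $21\theta<\kappa^2/8$. So $h$ is discarded.

On the other hand, no $u_j$ is discarded. If the estimate of $\langle u_j,u\rangle$ is at least $\kappa$, then $m_j(u)\ge\kappa-11\theta\ge\kappa/2$. Two such tests $u,u'$ have product at least $\kappa^2/4$, so its estimate exceeds $\kappa^2/8$.

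Next discard every $h$ for which the estimate of $\langle h,h\rangle$ is below $b^2/8$. Each $u_j$ with $m_j(1)\ge\beta$ survives. A survivor has at most one coordinate as large as $\alpha$. Hence its largest coordinate has square at least $b^2/8-\theta-k\alpha^2\ge b^2/16$.

Two survivors have product at least $b^2/16$ if their large coordinates have the same index, and at most $k\alpha\le b^2/100$ otherwise. The estimates distinguish these cases. Group the survivors accordingly and return one from each group. □

## 5. Learning from random examples

### 5.1. Existential conjunctive concepts

We need a routine way to turn estimated probabilities into atomic formulae.

**Lemma 3.** Let $e$ be a finite measure on the values of an attribute or relation, of total mass at least 1, concentrated on the values allowed by an unknown atomic formula. Let $0<\xi<1/6$. Suppose we have a finite set of values that meets every interval of mass greater than $\xi$, and estimates within $\xi$ of $e(\le v)$ and $e(\ge v)$ for each $v$ in the set. Then we can find an atomic formula that implies the unknown one and excludes mass at most $6\xi$.

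*Proof.* Let $v$ be the least value in the set for which the estimate of $e(\le v)$ exceeds $\xi$. It exists, since the estimate at the largest value is at least $1-2\xi$. As $e(\le v)>0$, the value $v$ is not below the unknown interval. The mass up to the preceding value in the set, if any, is at most $2\xi$. The gap just before $v$ has mass at most $\xi$. So $e(<v)\le3\xi$.

Choose $v'$ symmetrically from above. Since $6\xi<1$, we have $v\le v'$, and $[v,v']$ lies within the unknown interval. For a tree-structured value, use the lowest common ancestor of $v$ and $v'$. □

**Theorem 3.** Let $\phi$ be an existential conjunctive concept. Let $P$ be a distribution on its positive examples with independent parts and $\gamma$-distinguishable kinds, and let $k\ge r+\lambda$. There is an algorithm that uses only random examples from $P$ and, with probability at least $1-\delta$, finds an existential conjunctive concept $\phi'$ such that

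$$\phi'\subseteq\phi\qquad\text{and}\qquad P(\phi')\ge1-\epsilon,$$

in time polynomial in $n$, $l$, $k$, $1/\gamma$, $1/\epsilon$ and $1/\delta$.

Since $\phi'\subseteq\phi$, the hypothesis makes no errors on negative examples, however they are distributed.

*Proof.* Let $\mu$ be the distribution of a uniformly chosen object of a random scene, and let $N=r+N_0$ be the size of the scene. Then $\mu=\sum_j\mathbf E[N_j/N]\,D_j$. By Jensen's inequality, $\mathbf E[t_j/N]\ge t_j/k$. So by Lemma 1 we have a box mixture of size $k$ with $w_j=t_j$, and we can estimate its pair statistic from $P$.

Write $\Lambda=\lambda D_0$. Since $N_0$ is Poisson, $\mathbf E[N_0/N]=\lambda\,\mathbf E[1/(N+1)]\ge\lambda/(k+1)$. Thus $\Lambda\le(k+1)\mu$.

Let $\alpha$ be a sufficiently small inverse polynomial, to be fixed at the end. We write $a\approx b$ if $|a-b|\le\alpha(2k/\gamma)^c$ for an absolute constant $c$. The expectations below are estimated to within $\alpha$.

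*Finding the kinds.* By (2), $m_j(1)\ge1/k$ for every $j\le q$. Theorem 2 with $\beta=1/k$ therefore returns exactly $q$ tests $h_1,\ldots,h_q$. By (2) again, they satisfy

$$d_j:=D_j(h_j)\ge\frac{\gamma}{4k},\qquad D_i(h_j)\le k\alpha\quad(i\ge1,\ i\ne j).$$

Hence $K(h_j,g)\approx t_jd_jD_j(g)$ for every test $g$, and so

$$D_j(g)\approx\frac{K(h_j,g)}{K(h_j,1)},\qquad t_j\approx\frac{K(h_j,1)^2}{K(h_j,h_j)}. \tag{5}$$

Rounding gives each $t_j$ exactly, and (5) with $g=h_j$ gives an estimate $\hat d_j\approx d_j$. We can now also approximate

$$\Lambda(g)=\mathbf E\Big[\sum_ag(x_a)\Big]-\sum_{j\ge1}t_jD_j(g).$$

*Cancelling the clutter.* The tests $h_j$ may still respond to clutter. Apply Theorem 1 with $\theta=\alpha$ to obtain $z$. By part (a), $D_i(z)\le2k\alpha$ for $i\ge1$. Clutter lies outside all boxes with probability at least $\gamma$, so part (a) also gives

$$\Lambda(z)\ge\gamma\lambda-(k+1)\alpha^2.$$

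The linear function $c\mapsto\Lambda(h_j)-c\Lambda(z)$ is therefore nonnegative at $c=0$ and at most $(k+1)\alpha^2/\gamma$ at $c=1/\gamma$. Choose $c_j\in[0,1/\gamma]$ to minimize the absolute value of its estimate, and put

$$f_j=(h_j-c_jz)/\hat d_j.$$

Then $|f_j|\le8k/\gamma^2$, and

$$\Lambda(f_j)\approx0,\qquad D_j(f_j)\approx1,\qquad D_i(f_j)\approx0\quad(i\ge1,\ i\ne j). \tag{6}$$

*Measuring the relations.* Fix a relation $B$ and an interval $I$. Let $e_{ij}(I)$ be the expected number of ordered pairs $(a,b)$ of distinct objects, of kinds $i$ and $j$, with $B(a,b)\in I$. Condition on the layout and use pairwise independence. For $i,j\ge1$ this gives

$$\mathbf E\Big[\sum_{a\ne b}f_i(x_a)f_j(x_b)\,\mathbf 1[B(a,b)\in I]\Big]=\sum_{i',j'=0}^{q}D_{i'}(f_i)\,D_{j'}(f_j)\,e_{i'j'}(I). \tag{7}$$

We have $\sum_{j'}e_{0j'}(I)\le\mathbf E[N_0(N-1)]=\lambda(r+\lambda)\le\lambda k$. So the terms with $i'=0$ contribute at most $k\,|\Lambda(f_i)|\sup|f_j|\approx0$ in absolute value. The same holds for the terms with $j'=0$. The remaining numbers $e_{i'j'}(I)$ sum to at most $k^2$. By (6), the right side of (7) is thus $\approx e_{ij}(I)$. The left side is the mean of a quantity that we can compute from a scene by summing over pairs.

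*Forming the hypothesis.* Let $\xi=\epsilon/(6k^2(n+l))$, where $\epsilon<1$. For each kind $j\ge1$ and each attribute, take $t_j$ times the distribution of that attribute under $D_j$. For each relation and each pair of kinds $i,j\ge1$ with $i\ne j$ or $t_i\ge2$, take $e_{ij}$. This gives at most $k^2(n+l)$ measures. Each has mass at least 1 and is concentrated on the values allowed by $\phi$. Choose $\alpha$ so that (5) and (7) estimate their mass on any given interval to within $\xi$.

Draw fresh scenes and record, for each attribute and relation, all values that occur. These include an independent sample of the values for each fixed part and each fixed ordered pair of parts. Each of our measures is a sum of at most $k^2$ such distributions. So by the net bound with $\eta=\xi/k^2$, the recorded values meet every interval of mass greater than $\xi$.

Apply Lemma 3 to each measure. Let $\phi'$ have $t_j$ variables of kind $j$, with the resulting atomic formulae imposed on all variables and pairs of the appropriate kinds. Each formula implies its counterpart in $\phi$, so $\phi'\subseteq\phi$. In a random scene, assign the variables of $\phi'$ to the true parts. The expected number of violated formulae is at most $6\xi k^2(n+l)=\epsilon$. Hence $P(\phi')\ge1-\epsilon$. □

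**Corollary 1.** When $\gamma=1$, Theorem 3 holds even if the relations depend on the attributes. It suffices that step 3 of the definition hold given the number of clutter objects, rather than given the layout.

*Proof.* The derivation of (5) did not involve the relations. With Lemma 3, it gives boxes $C'_j\subseteq C_j$ with $D_j(C'_j)\ge1-\xi/(4k^2)$. Since $\gamma=1$, an object in $C'_j$ is almost surely of kind $j$. Let $f_j$ be the indicator of $C'_j$. The left side of (7) is then within $\xi/2$ of $e_{ij}(I)$, and the proof ends as before. □

### 5.2. Scenes of independent objects

We next drop the planted parts. All objects are now drawn from one distribution, and the target merely labels the scene. This is the model of Auer, et al. (1998) and Blum and Kalai (1998), except that their scenes have a fixed size and ours have a Poisson size.

**Theorem 4.** Suppose there are no binary relations, and a scene consists of a Poisson number, with mean $\lambda$, of independent draws from an arbitrary distribution $D$. Suppose the target has $r$ variables, any two of whose boxes are equal or disjoint, and let $k\ge r+\lambda$. Then the target is PAC learnable from labeled random scenes, with an existential conjunctive hypothesis, in time polynomial in $n$, $k$, $1/\epsilon$ and $1/\delta$.

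*Proof.* Estimate the probability of a positive scene to within $\epsilon/4$. If the estimate is below $3\epsilon/4$, return the empty concept. Otherwise positive scenes can be sampled efficiently.

Let $C_1,\ldots,C_q$ be the distinct boxes, with multiplicities $t_j$. Let $D_j$ be $D$ conditioned on $C_j$, and put $\lambda_j=\lambda D(C_j)$. Objects in no box are of kind 0. In a positive scene the counts $N_j$ are independent, $N_0$ is Poisson, and $N_j$ is Poisson with mean $\lambda_j$ conditioned to be at least $t_j$. So Lemma 1 applies, with $w_0=0$.

Fix $j\ge1$. Let $p_i$ be the unconditioned Poisson probabilities for $C_j$, and put $\pi_j=p_{t_j}/\sum_{i\ge t_j}p_i$. From $\lambda_jp_{i-1}=ip_i$ we get

$$\mathbf EN_j=\lambda_j+t_j\pi_j,\qquad\mathbf E[N_j(N_j-1)]=\lambda_j^2+\lambda_jt_j\pi_j+t_j(t_j-1)\pi_j.$$

Therefore

$$w_j=t_j\pi_j(\mathbf EN_j-t_j+1)\ge t_j\pi_j>0.$$

We claim that an unconditioned scene has fewer than $t_j$ objects in $C_j$ with probability at most $2w_j$. If $\lambda_j\ge t_j$, the $p_i$ are nondecreasing up to $i=t_j$, so this probability is at most $t_jp_{t_j}\le w_j$. If $\lambda_j<t_j$, then $p_{i+1}/p_i\le t_j/(t_j+1)$ for $i\ge t_j$. In that case $\pi_j\ge1/(t_j+1)$ and $w_j\ge1/2$. This proves the claim.

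Let $\mu$ be the distribution of a uniformly chosen object of a positive scene. Such a scene has at most $k$ objects on average, so $w_j\le k$, and $D_j\le k\mu$ by Jensen's inequality. We thus have a box mixture of size $k^2$, with $D_j(R_j)=1$.

Apply Theorem 2 with $\beta=\epsilon/(4k^3)$. Every $j\notin J$ has $w_j<\epsilon/(4k)$. For $j\in J$ we have $m_j(h_j)m_j(1)\ge\beta^2/16$, so the ratio $K(h_j,g)/K(h_j,1)$ is within $O(k\alpha/\beta^2)$ of $D_j(g)$. By Lemma 3, using values sampled from $\mu$, we can therefore find boxes $C'_j\subseteq C_j$ with $D_j(C'_j)\ge1-\zeta$, for any chosen inverse polynomial $\zeta$.

Let $T=\lceil(2k/\epsilon)\ln(4k/\delta)\rceil$ and $\zeta=\delta/(4kT)$. Draw $T$ fresh positive scenes. For $j\in J$, let $t'_j$ be the least number of objects in $C'_j$ in any of them. Except with probability $\delta/4$, none of their objects falls in any $C_j\setminus C'_j$, and then $t'_j\ge t_j$ for all $j\in J$. Except with probability $k(1-\epsilon/(2k))^T\le\delta/4$, for each $j\in J$ a new positive scene has fewer than $t'_j$ objects in $C'_j$ with probability at most $\epsilon/(2k)$.

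Return the concept with $t'_j$ variables confined to $C'_j$ for each $j\in J$. (It is always true if $J$ is empty.) The boxes are disjoint, so this concept holds exactly when all these counts are reached. It misses positive scenes with probability at most $\epsilon/2$. It accepts a negative scene only if that scene has fewer than $t_j$ objects in $C_j$ for some $j\notin J$. By the claim, this has probability at most $\epsilon/2$. □

### 5.3. Disjunctive concepts from pairs of objects

Finally, let the target be a union $C_1\cup\cdots\cup C_s$ of boxes, which may overlap in any way. With Boolean attributes this is an arbitrary $s$-term DNF formula. Let $D_+$ and $D_-$ be any distributions on its positive and negative instances.

Write $D_+=\sum_jw_jD_j$, where the $w_j$ sum to 1 and $D_j(C_j)=1$. This is always possible, for example by assigning each point to the first box that contains it. A *positive pair* is obtained by choosing $j$ with probability $w_j$ and drawing two independent points from $D_j$. The index $j$ is not revealed, and nothing indicates which pairs share an index.

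**Theorem 5.** For every such decomposition, an algorithm given $s$, positive pairs and examples from $D_-$ finds, with probability at least $1-\delta$, a hypothesis with error at most $\epsilon$ under both $D_+$ and $D_-$. Its time is polynomial in $n$, $s$, $1/\epsilon$ and $1/\delta$. The hypothesis is a polynomial-size circuit over comparisons of attribute values with constants.

*Proof.* Omit boxes of weight zero. With $\mu=(D_++D_-)/2$ we have a box mixture of size $k=\max(s,2)$. Its pair statistic is the mean of $g(x)g'(x')$ over a positive pair $(x,x')$. Apply Theorem 1 with $\theta=\epsilon/(10k)$, and predict positive when $z=0$. By (2), the Cauchy–Schwarz inequality and part (a),

$$D_+(z)=k\sum_j\sqrt{w_j}\,m_j(z)\le k\,|m(z)|\le2k\theta<\epsilon.$$

Negative instances lie in no box, so part (a) also gives $D_-(z=0)\le2\theta^2<\epsilon$. □

## 6. Extensions and open problems

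Haussler (1989) also proposed allowing some disjunction among the atomic formulae. Our results cover this within the description of a single object. For a CNF description with clauses of bounded length, add a Boolean attribute for each possible clause. For an internal disjunction over explicitly listed values, add an attribute for each statement $A\ne v$. In both cases the description becomes a box.

The polynomials in our bounds have high degree, and we have made no attempt to reduce it. Theorem 3 also does not make the hypothesis easier to apply than the target. Recognizing the learned concept in a new scene may still require an expensive search.

The Poisson assumption is used to make the clutter disappear from (1). It would be useful to allow any distribution for the amount of clutter, and to prove Theorem 4 for scenes of fixed size. We also do not know whether Theorem 5 can be achieved with a DNF hypothesis.

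The most interesting remaining case is that of parts that look alike and differ only in their relations. Proposition 1 shows that some further assumption on the relations is then needed. It is open whether independence between edges, together with a relational form of distinguishability, permits learning in time polynomial in the number of variables.
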